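# Periodic Two-Layer Networks Give the Optimal Embeddings of Metric Transforms of $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a distance $r$ by a concave function $\omega(r)$ is a basic operation in kernel methods and in metric geometry. The spaces $L_1$ and $L_2$ are closed under it, up to constant distortion. The corresponding problem for $L_p$ with $1<p<2$ goes back to Mendel and Naor (2004). We show that the answer is negative, and we determine the order of the distortion for every $\omega$ in every dimension. The transformed space embeds into $L_p$ exactly when $(\omega(r)/r)^p$ is comparable to a convex function of $\log r$. The truncated metric on $\ell_p^d$ has distortion of order $(\log d/\log\log d)^{1/p}$. The optimal order is always attained by the hidden layer of a network with a periodic activation function. For the lower bound, we feed an arbitrary embedding into periodic neurons, apply a Plancherel formula on the torus, and solve a ridge regression problem. We complete the classification by showing that for $p>2$ only transforms comparable to a linear function embed.

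## 1 INTRODUCTION

A *metric transform* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Composing it with a metric gives another metric. The main examples are the *snowflakes* $r^\theta$, $0<\theta\le1$, and the *truncations* $\min(r,M)$. To embed a truncated norm is to find a bounded feature map that preserves all small distances up to a constant factor.

Schoenberg (1938) described the transforms of Hilbert space that embed into it isometrically. Mendel and Naor (2004, Section 5) showed that every transform of Hilbert space embeds into it with constant distortion, and that truncations of $L_p$ do not embed into $L_p$ when $p>2$. For $1\le p<2$, they embedded $1$-separated subsets of $L_p$, truncated at level $M$, with distortion $O((\log M)^{1/p})$. They left open whether a constant suffices. They later proved that it does for $p=1$ (Mendel and Naor, 2015). To our knowledge, the range $1<p<2$ has remained open.

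The usual obstructions say nothing in this range. The truncation of $L_p$ is locally isometric to $L_p$, and the $p$-th power of its distance is comparable to a squared Hilbert distance, just as for $L_p$ itself.

Our method parallels the analysis of over-parametrized networks by Sonoda, Ishikawa and Ikeda (2021). They make the activation function periodic and integrate the bias over the torus. This gives a Plancherel formula for a general activation, and ridge regression then becomes an explicit shrinkage. We apply two similar steps to neurons $\sigma(af(x)-b)$ whose input is an *unknown embedding* $f$. The Plancherel formula turns the $L_p$ displacement of $f$ along a random walk into the optimal value of a ridge regression. A bound on the ridge solution then yields a new metric inequality for $L_p$.

The paper makes the following contributions. It

- proves an inequality for random walks in $L_p$, $1<p<2$, which links the behavior of an embedding across all step lengths;
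- determines the $L_p$ distortion of every metric transform of $\ell_p^d$, $1<p<2$, up to a factor depending only on $p$;
- answers the truncation problem negatively, with the sharp order $(\log M/\log\log M)^{1/p}$, which also improves the known upper bound; and
- shows that for $p>2$ the identity map is an optimal embedding of every transform of $L_p$, up to a constant.

Section 2 develops periodic features, and Section 3 states the main results. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendices.

**Notations.** For a normed space $Y$, we write $(Y,\omega)$ for $Y$ with the metric $\omega(\|x-y\|)$. Its distortion $c_p(Y,\omega)$ is the infimum of all $D$ for which some map $f$ into some space $L_p(\mu)$ satisfies
$$\omega(\|x-y\|)\le\|f(x)-f(y)\|_p\le D\,\omega(\|x-y\|).$$
The space *embeds* if $c_p(Y,\omega)<\infty$. The torus $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the invariant probability measure $db$. We write $\partial_wF=F(\cdot+w)-F$, and $\mathbf e_i$ for the standard basis vectors. The constants in $\lesssim$ and $\asymp$ depend only on the exponents, and on the activation function when it appears in the statement.

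## 2 PERIODIC FEATURES ON THE TORUS

In this section $1<p<2$, except that Definition 2.4 is used for all $p$.

### 2.1 Periodic Activation Function

**Assumption 2.1.** The function $\sigma:\mathbb T\to[-1,1]$ is nonconstant and $1$-Lipschitz.

The cosine and a rescaled triangle wave are examples. We fix such a $\sigma$.

**Proposition 2.2 (Plancherel Formula).** *There is a constant $K\in(0,\infty)$ such that, for all $y,y'\in\mathbb R$,*
$$\int_0^\infty\!\!\int_{\mathbb T}|\sigma(ay-b)-\sigma(ay'-b)|^2\,db\,\frac{da}{a^{1+p}}=K|y-y'|^p. \tag{1}$$

The constant $K$ is a multiple of $\sum_j|\widehat\sigma(j)|^2|j|^p$. It plays the role of the admissibility constant of Sonoda et al. (2021). For the cosine, (1) is classical.

### 2.2 Feature Maps

A finite measure $\nu$ on $\mathbb R^d$ defines the *periodic feature map*
$$\Phi_\nu:\ell_p^d\to L_p(\nu\otimes db),\qquad \Phi_\nu(x)(\mathbf a,b)=\sigma(\mathbf a\cdot x-b).$$
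This is the hidden layer of an infinitely wide two-layer network. For $d\ge2$, put $L=\log d$ and
$$\psi(u)=\begin{cases}1+\min(-u,L),&u\le0,\\ e^{-u},&u\ge0.\end{cases}$$

**Proposition 2.3.** *For each $s\in\mathbb R$ there is a finite measure $\nu_s$ on $\mathbb R^d$ such that*
$$\|\Phi_{\nu_s}(x)-\Phi_{\nu_s}(y)\|_p^p\asymp e^u\psi(u-s)\quad\text{whenever }\|x-y\|_p^p=e^u.$$

### 2.3 Profiles

**Definition 2.4.** The *profile* of $\omega$ is
$$h(u)=e^{-u}\,\omega(e^{u/p})^p,\qquad u\in\mathbb R.$$
For $0<L\le\infty$, the *convexity defect* $\kappa_L(h)$ is the least $\kappa\in[1,\infty]$ such that
$$(w-u)h(v)\le\kappa\big[(w-v)h(u)+(v-u)h(w)\big]\quad\text{for all }u<v<w\le u+L. \tag{2}$$

Thus $h$ is $(\omega(r)/r)^p$ in the variable $u=p\log r$. The concavity of $\omega$ implies that
$$h(u)\text{ is nonincreasing and }e^uh(u)\text{ is nondecreasing.} \tag{3}$$
In particular, $\log h$ is $1$-Lipschitz. The greatest convex minorant of a nonnegative function is the infimum of its chords. Hence $\kappa_\infty(h)<\infty$ exactly when $h$ is comparable to a convex function.

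**Proposition 2.5.** *Let $L=\log d$, and let $U\subset\mathbb R$ be finite. There is a finite sum $H(u)=\sum_j\alpha_j\psi(u-s_j)$ with $\alpha_j>0$ such that*
$$\frac{h}{2\kappa_L(h)}\le H\le72\,h\quad\text{on }U.$$

So periodic features realize every profile that is nearly convex on windows of length $\log d$. We show next that no map into $L_p$ realizes any other profile.

## 3 MAIN RESULTS

**Main Claim (Theorems 3.3 and 3.5).** The metric transforms of $L_p$ that embed into $L_p$ are as follows.

| Exponent | $(L_p,\omega)$ embeds into $L_p$ |
|---|---|
| $p=1$ or $p=2$ | always (Mendel and Naor, 2004, 2015) |
| $1<p<2$ | if and only if $h$ is comparable to a convex function |
| $2<p<\infty$ | if and only if $h$ is comparable to a constant |

### 3.1 Ridge Regression on a Discrete Torus

Let $x$ be uniform on $X=(\mathbb Z/m\mathbb Z)^n$. Let $\xi$ be independent of $x$ and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Norms without a subscript are $L_2$ norms for these probability measures. For an integer $t\ge1$, put
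$$S_tF(x,\xi)=F(x+t\xi)-F(x),\qquad \Delta_t=S_t^*S_t.$$
For $\beta>0$ and $F:X\to\mathbb R$, consider the ridge regression problem
$$J_{t,\beta}(F)=\min_{\gamma:X\to\mathbb R}\ \|S_tF-S_t\gamma\|^2+\beta\|\gamma\|^2 .$$
Its solution is the shrinkage $\gamma^*=\Delta_t(\beta+\Delta_t)^{-1}F$.

Consider also the random walk on $\mathbb Z^n$ that starts at $0$ and, at rate $2$, makes independent steps distributed as $\xi$. Let $W_\beta$ be its position at an independent exponential time with mean $1/\beta$. Appendix B shows that
$$J_{t,\beta}(F)=\frac\beta2\,\mathbb E|F(x+tW_\beta)-F(x)|^2,\qquad \frac{d}{d\beta}J_{t,\beta}(F)=\|\gamma^*\|^2. \tag{4}$$

The next lemma bounds the ridge solution when $F$ is a periodic neuron. Put $\Theta(z)=\min(z^2,z)$ for $z\ge0$.

**Lemma 3.1.** *Let $f:X\to\mathbb R$ and $A=|S_tf|$. Suppose that $\lambda:X\to[0,\infty)$ satisfies, for every $x$,*
$$\mathbb E_\xi\big[A^2\mathbf 1_{A\le\lambda(x)}\big]\le\beta\lambda(x)^2,\qquad \mathbb E_\xi\big[A\,\mathbf 1_{A>\lambda(x)}\big]\le\beta\lambda(x). \tag{5}$$
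*Then, for $a>0$ and $b\in\mathbb T$, the ridge solution for $F=\sigma(af-b)$ satisfies*
$$\|\gamma^*\|^2\le20\,\mathbb E_x\Theta(a\lambda(x)).$$

The function $\Theta$ is integrable against the measure $a^{-1-p}da$ in (1) precisely when $1<p<2$. This leads to our main inequality. For $f:X\to\ell_p^N$, define
$$\mathcal E(t,\beta)=\beta\,\mathbb E\|f(x+tW_\beta)-f(x)\|_p^p .$$

**Theorem 3.2.** *Let $1<p<2$ and $f:X\to\ell_p^N$. There is a function $\varrho\ge0$ on $(0,\infty)$ with*
$$\int_0^\infty\varrho\ \lesssim\ \mathbb E\|f(x+\xi)-f(x)\|_p^p$$
*such that, for every integer $t\ge1$ and all $0<\beta'<\beta$,*
$$0\le\mathcal E(t,\beta)-\mathcal E(t,\beta')\le t^p\int_{\beta'}^{\beta}\varrho .$$

The quantity $\mathcal E$ measures displacement per step, and it decreases as the walk gets longer. The essential point is that $\varrho$ does not depend on $t$. In a truncated metric, the decrease occurs after about $(M/t)^p$ steps. Different step lengths therefore use different parts of $\varrho$, and their costs add up.

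### 3.2 The Distortion for $1<p<2$

**Theorem 3.3.** *Let $1<p<2$. For every metric transform $\omega$ and every $d\ge2$,*
$$c_p(\ell_p^d,\omega)\asymp\kappa_{\log d}(h)^{1/p},\qquad c_p(L_p,\omega)\asymp\kappa_\infty(h)^{1/p}.$$
*On every finite subset of $\ell_p^d$, a periodic feature map achieves the upper bound, for any $\sigma$ satisfying Assumption 2.1.*

**Corollary 3.4 (Truncation).** *Let $1<p<2$.*

1. *For $d\ge3$,*
$$\sup_\omega c_p(\ell_p^d,\omega)\asymp c_p\big(\ell_p^d,\min(\cdot,1)\big)\asymp\Big(\frac{\log d}{\log\log d}\Big)^{1/p}.$$
2. *For $M\ge3$, the supremum of the $L_p$ distortions of $1$-separated subsets of $L_p$, with the metric $\min(\|x-y\|_p,M)$, is of order*
$$\Big(\frac{\log M}{\log\log M}\Big)^{1/p}.$$

In particular, the truncation of $L_p$ does not embed into $L_p$.

### 3.3 Rigidity for $p>2$

Here it costs nothing to let the two exponents differ.

**Theorem 3.5.** *Let $2<p,q<\infty$. For every metric transform $\omega$ and all $0<r\le R$,*
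$$\frac{\omega(r)^p}{r^q}\lesssim c_p(L_q,\omega)^p\,\frac{\omega(R)^p}{R^q}.$$
*Consequently, $c_p(L_p,\omega)^p\asymp\sup h/\inf h$.*

## 4 EXAMPLES

### 4.1 Transforms That Are Almost Linear at the Origin

Let $1<p<2$, and suppose that $\omega(r)=o\big(r\log^{1/p}(1/r)\big)$ as $r\to0$. Then $h(u)=o(|u|)$ as $u\to-\infty$. Dividing (2) by $w-u$ and letting $u\to-\infty$ gives $h(v)\le\kappa_\infty(h)h(w)$ for all $v<w$. Hence $(L_p,\omega)$ embeds into $L_p$ only if $\omega$ is comparable to a linear function. This excludes $r/(1+r)$, $\log(1+r)$ and $\min(r,r^\theta)$ for $\theta<1$.

### 4.2 The Logarithmic Threshold

Let $1<p<2$, and let $\omega$ be bounded and comparable to $r\log^\alpha(1/r)$ near $0$. If $\alpha<1/p$, there is no embedding, by Section 4.1. If $\alpha\ge1/p$, then $h$ is comparable to the convex function equal to $(1-u/(\alpha p))^{\alpha p}$ for $u\le0$ and to $e^{-u}$ for $u\ge0$. So an embedding exists exactly when $\alpha\ge1/p$.

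### 4.3 Snowflakes

The profile of $r^\theta$ is $e^{-(1-\theta)u}$. It is convex, which agrees with the classical embeddings for $p<2$. For $p>2$ and $\theta<1$, Theorem 3.5 shows that the $\theta$-snowflake of $L_p$ does not embed into $L_p$.

For $2<q<p$, the $(q/p)$-snowflake of $L_q$ embeds into $L_p$ (Mendel and Naor, 2004), and no larger exponent is possible (Naor, 2016). Theorem 3.5 excludes all smaller exponents, so $q/p$ is the only one.

## 5 RELATED WORKS

The closest work is Mendel and Naor (2004), which obtains the bound $O((\log M)^{1/p})$ from complex exponentials of $p$-stable variables. Proposition 2.3 is a version of that construction. We cut off the weights to gain in finite dimension, and we enlarge the period to gain the factor $\log\log M$. Theorem 3.2, the lower bounds derived from it, and the convexity criterion are, as far as we know, new.

**Periodic Features.** The use of stable laws in embeddings of $L_p$ goes back to Bretagnolle, Dacunha-Castelle and Krivine (1966). Cosine features with a uniform bias are the random features of Rahimi and Recht (2007). Bartal and Gottlieb (2016) use them with stable weights for dimension reduction in $\ell_p$. Our presentation follows Sonoda et al. (2021) in pairing a Plancherel formula for a periodic activation with the closed form of ridge regression. Their paper does not consider embeddings.

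**Metric Inequalities.** Random walks serve as obstructions to embeddings in the theory of Markov type (Ball, 1992). Inequalities on discrete tori underlie metric cotype (Mendel and Naor, 2008) and the metric $X_p$ inequalities (Naor and Schechtman, 2016; Naor, 2016). Lemma 3.1 uses three known devices. The separation of small from rare large increments is in the spirit of Kadec and Pełczyński (1962). Charging an edge to either endpoint appears in the Riesz transform estimates of Lust-Piquard (1998). The gradient bound (7) comes from the standard reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014).

**Exponents Above Two.** The known failure of truncations for $p>2$ combines the Mazur map with the fact that $\ell_p$ does not embed uniformly into Hilbert space (Aharoni, Maurey and Mityagin, 1985). That argument needs a bounded embedding. Theorem 3.5 applies the Mazur map to increments instead, so it covers unbounded transforms. Eskenazis and Naor have announced work on coarse and uniform embeddings into $L_p$. We have not seen it, and it may overlap with Theorem 3.5.

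## 6 CONCLUSION

We have classified the metric transforms of $L_p$ that embed into $L_p$. The only finite exponents for which all transforms embed are $1$ and $2$. Between them, the criterion is convexity on the logarithmic scale, and one hidden layer of periodic neurons is optimal in every dimension. We have not determined the sharp dependence on the dimension for $p>2$, or the dependence on the number of points for $1<p<2$.

## A STANDARD FACTS

**Finite Subsets.** Every finite subset of an $L_p$ space is isometric to a subset of some $\ell_p^N$ (Ball, 1990). Ultraproducts of $L_p$ spaces are $L_p$ spaces, so the $L_p$ distortion of a metric space is the supremum of the distortions of its finite subsets. In particular, $c_p(L_q,\omega)=\sup_dc_p(\ell_q^d,\omega)$.

**Dominated Ergodic Theorem.** If $V$ is a measure-preserving transformation and $p>1$, then
$$\Big\|\sup_{t\ge1}\frac1t\sum_{j=0}^{t-1}|F|\circ V^j\Big\|_p\le\frac p{p-1}\|F\|_p.$$

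**Lévy's Inequality.** Independent symmetric random variables satisfy $\mathbb P(\max_i|Z_i|\ge y)\le2\,\mathbb P(|\sum_iZ_i|\ge y)$.

**Tori Inside $\ell_q$.** For $z\in X$, let $|z|_q$ be the least $\ell_q$ norm of a representative of $z$ in $\mathbb Z^n$. For $\delta>0$, map $x\in X$ to
$$\big(m\delta\cos(2\pi x_j/m),\ m\delta\sin(2\pi x_j/m)\big)_{j\le n}\in\ell_q^{2n}.$$
The distance between the images of $x$ and $y$ lies between $\delta|x-y|_q$ and $9\delta|x-y|_q$. Suppose that this image, with its metric transformed by $\omega$, has $L_p$ distortion less than $D$. Then there is $f:X\to\ell_p^N$ with
$$\omega(\delta|x-y|_q)\le\|f(x)-f(y)\|_p\le9D\,\omega(\delta|x-y|_q). \tag{6}$$

## B RIDGE REGRESSION ON THE DISCRETE TORUS

We have $\Delta_tF(x)=2\,\mathbb E_\xi[F(x)-F(x+t\xi)]$. Put
$$P_s=e^{-s\Delta_t},\qquad T=\beta(\beta+\Delta_t)^{-1}=\int_0^\infty\beta e^{-\beta s}P_s\,ds.$$
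Then $TF(x)=\mathbb EF(x+tW_\beta)$. So $T$ is self-adjoint and is a contraction on $L_2$ and on $L_\infty$.

**Proof of (4).** The normal equation gives $\gamma^*=\Delta_t(\beta+\Delta_t)^{-1}F=F-TF$. The problem decouples in an orthonormal eigenbasis of $\Delta_t$. For a unit eigenvector with eigenvalue $z$, the optimal value is $\beta z/(\beta+z)$. Its derivative in $\beta$ is $z^2/(\beta+z)^2$, which proves the second identity. Moreover,
$$J_{t,\beta}(F)=\beta\langle F,F-TF\rangle=\frac\beta2\,\mathbb E|F(x+tW_\beta)-F(x)|^2.\qquad\square$$

**Gradient Bound.** Put $\Gamma(F)(x)=\mathbb E_\xi|S_tF(x,\xi)|^2$. We claim that, pointwise,
$$\Gamma(TF)^{1/2}\le\sqrt{\pi\beta/2}\ \|F\|_\infty. \tag{7}$$
Direct expansion gives $2F\Delta_tF-\Delta_t(F^2)=2\Gamma(F)$. Differentiating $P_\tau[(P_{s-\tau}F)^2]$ in $\tau$, we obtain
$$P_s(F^2)-(P_sF)^2=2\int_0^sP_\tau\Gamma(P_{s-\tau}F)\,d\tau\ge2s\,\Gamma(P_sF).$$
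The last step is Jensen's inequality, since $P_\tau$ is an average of translations. Thus $\Gamma(P_sF)^{1/2}\le(2s)^{-1/2}\|F\|_\infty$. Integrating against $\beta e^{-\beta s}ds$ and using Minkowski's inequality gives (7).

## C PROOFS

### C.1 Proposition 2.2

By Parseval's identity in $b$, the inner integral equals $\sum_j|\widehat\sigma(j)|^2|e^{ija(y-y')}-1|^2$. Rescaling $a$ in each term gives (1), with
$$K=\sum_{j\ne0}|\widehat\sigma(j)|^2|j|^p\int_0^\infty|e^{ia}-1|^2\frac{da}{a^{1+p}}.$$
The sum is positive because $\sigma$ is nonconstant, and finite because $\sigma'\in L_2$. The integral converges because $0<p<2$. $\square$

### C.2 Proposition 2.3

Let $Q(y)=\int_{\mathbb T}|\sigma(y-b)-\sigma(-b)|^pdb$. This function is continuous and periodic, and $Q(y)/|y|^p\to\|\sigma'\|_p^p>0$ as $y\to0$. Hence
$$\int_0^1Q(\vartheta y)\,d\vartheta\asymp\min(|y|^p,1). \tag{8}$$

Let $Z_1,\dots,Z_d$ be independent and symmetric, with $|Z_i|^p=\min(1/U_i,2d^2)$ and $U_i$ uniform on $(0,1)$. Let $\nu_0$ be the law of $\vartheta(Z_1,\dots,Z_d)$, where $\vartheta$ is independent and uniform on $(0,1)$. Write $x-y=e^{u/p}\mathbf v$ with $\|\mathbf v\|_p=1$, and put $Y=|\sum_iv_iZ_i|^p$. By (8),
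$$\|\Phi_{\nu_0}(x)-\Phi_{\nu_0}(y)\|_p^p\asymp\mathbb E\min(e^uY,1)=e^u\int_0^{e^{-u}}\mathbb P(Y>z)\,dz. \tag{9}$$
We need three estimates.

*Upper tail.* For $\tau>0$ we have $\mathbb P(|v_iZ_i|>\tau)\le|v_i|^p\tau^{-p}$, and therefore
$$\sum_i\mathbb E\big[(v_iZ_i)^2\mathbf 1_{|v_iZ_i|\le\tau}\big]\le\frac{2\tau^{2-p}}{2-p}.$$
Take $\tau=z^{1/p}$. A union bound and Chebyshev's inequality give $\mathbb P(Y>z)\lesssim1/z$.

*Mean.* Averaging over the signs first gives
$$\mathbb EY\le\mathbb E\Big(\sum_iv_i^2Z_i^2\Big)^{p/2}\le\mathbb E|Z_1|^p=1+\log(2d^2)\lesssim1+L.$$

*Lower tail.* Let $1\le z\le d$. The indices with $|v_i|^p\ge1/(2d)$ carry at least half of $\sum_i|v_i|^p$. For each of them, $\mathbb P(|v_iZ_i|^p\ge z)=|v_i|^p/z$. By independence and Lévy's inequality,
$$\mathbb P(Y\ge z)\ge\tfrac12\big(1-e^{-1/(2z)}\big)\ge\frac1{8z}.$$

These estimates show that the integral in (9) is comparable to $\psi(u)$. For general $s$, let $\nu_s$ be $e^s$ times the image of $\nu_0$ under multiplication by $e^{-s/p}$. $\square$

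### C.3 Proposition 2.5

Write $\kappa=\kappa_L(h)$. The function $\psi$ is nonincreasing and log-concave. The function $e^u\psi(u)$ is nondecreasing, and it is constant for $u\ge0$.

**Step 1: one term for each point.** For $v\in U$, we construct $H_v=\alpha\psi(\cdot-s)$ with $H_v(v)\ge h(v)/\kappa$ and $H_v\le6h$ on $\mathbb R$.

The greatest convex minorant of $h$ on $[v-L/2,v+L/2]$ is nonincreasing. By (2), its value $y$ at $v$ lies in $[h(v)/\kappa,h(v)]$. Take a supporting line $l(u)=y-c(u-v)$ at $v$. Then $c\ge0$, and $l\le h$ on this interval. With $y/0=\infty$, set
$$\tau=\min(y/c,L/2),\qquad s=v+\tau,\qquad H_v(u)=\frac{y\,\psi(u-s)}{1+\tau}.$$
Then $H_v(v)=y$. We check the upper bound in three ranges.

- If $u\le v$, then $H_v(u)\le y+\frac y{1+\tau}\min(v-u,L)$. When $\tau=L/2$, this is at most $3y\le3h(u)$. When $\tau=y/c$, it is at most $2\,l(\max(u,v-L/2))\le2h(u)$.
- If $v\le u\le s-1$, then $H_v(u)\le2y(s-u)/\tau\le2\,l(u)\le2h(u)$.
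- Put $u_0=\max(v,s-1)$, so that $H_v(u_0)\le2h(u_0)$. If $u\ge u_0$, then (3) gives
$$e^uH_v(u)\le e^sH_v(s)\le e^{u_0+1}H_v(u_0)\le2e\cdot e^uh(u).$$

Thus $G=\max_{v\in U}H_v$ satisfies $h/\kappa\le G\le6h$ on $U$.

**Step 2: from the maximum to a sum.** By log-concavity, the ratio of any two of the functions $H_v$ is monotone. For $u\in U$, let $G_u$ be one of them with $G_u(u)=G(u)$, and put
$$I_u=\{v\in U:G_u(v)\ge G(v)/2\}.$$
This set contains $u$. It is an interval of the ordered set $U$, because it is an intersection of half-lines.

Choose a minimal cover $I_{u_1},\dots,I_{u_k}$ of $U$, with $u_1<\dots<u_k$. Put $H=\sum_jG_{u_j}$. Then $H\ge G/2$ on $U$.

In a minimal cover by intervals, each interval meets at most two others. Therefore $u_{j+3}\notin I_{u_j}$ and $u_j\notin I_{u_{j+3}}$. So the monotone ratio $G_{u_j}/G_{u_{j+3}}$ exceeds $2$ on $(-\infty,u_j]$ and is less than $1/2$ on $[u_{j+3},\infty)$.

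Fix $u$. Split the indices $j$ by their residue modulo $3$ and by whether $u_j\le u$. In each of the six classes, the values $G_{u_j}(u)$ are dominated by a geometric series with sum $2G(u)$. Hence $H\le12G\le72h$. $\square$

### C.4 Lemma 3.1

Put $g=T\gamma^*$ and $Y=|g|+\beta^{-1/2}\Gamma(g)^{1/2}$. Since $|F|\le1$, we have $|\gamma^*|\le2$, and (7) gives $Y\le5$. Since $(1+\Delta_t/\beta)g=\gamma^*$, we also have
$$\|Y\|^2\le2\big(\|g\|^2+\beta^{-1}\|S_tg\|^2\big)=2\langle g,\gamma^*\rangle\le2\|\gamma^*\|^2. \tag{10}$$

Next, $\gamma^*=\beta^{-1}T\Delta_tF$ and $|S_tF|\le aA$. Hence
$$\|\gamma^*\|^2=\beta^{-1}\langle S_tg,S_tF\rangle\le\frac a\beta\,\mathbb E\big[|S_tg|\,A\big]. \tag{11}$$
Call $(x,\xi)$ *small* if $A(x,\xi)\le\max(\lambda(x),\lambda(x+t\xi))$, and *large* otherwise. The involution $(x,\xi)\mapsto(x+t\xi,-\xi)$ preserves the measure, $A$ and $|S_tg|$. By this symmetry, the Cauchy–Schwarz inequality in $\xi$, and (5),
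$$\mathbb E\big[|S_tg|A\,\mathbf 1_{\rm small}\big]\le2\,\mathbb E\big[|S_tg|A\,\mathbf 1_{A\le\lambda(x)}\big]\le2\sqrt\beta\ \mathbb E_x\big[\Gamma(g)^{1/2}\lambda\big].$$
For the large pairs, use $|S_tg|\le|g(x)|+|g(x+t\xi)|$. The same symmetry and (5) give
$$\mathbb E\big[|S_tg|A\,\mathbf 1_{\rm large}\big]\le2\,\mathbb E\big[|g(x)|A\,\mathbf 1_{A>\lambda(x)}\big]\le2\beta\ \mathbb E_x\big[|g|\lambda\big].$$
So (11) implies $\|\gamma^*\|^2\le\mathbb E_x[2a\lambda Y]$.

Where $a\lambda\le1$, we use $2a\lambda Y\le Y^2/4+4(a\lambda)^2$. Elsewhere we use $2a\lambda Y\le10a\lambda$. Together with (10), this gives
$$\|\gamma^*\|^2\le\tfrac12\|\gamma^*\|^2+10\,\mathbb E_x\Theta(a\lambda).\qquad\square$$

### C.5 Theorem 3.2

All the quantities are additive over the coordinates of $\ell_p^N$, so we may assume that $f$ is real-valued. Take $\sigma=\cos$, so that $K$ depends only on $p$. Put
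$$\theta_p=\int_0^\infty\Theta(z)\frac{dz}{z^{1+p}}=\frac1{2-p}+\frac1{p-1}.$$

**Step 1: one threshold for all step lengths.** Define
$$B(x,\xi)=\sup_{t\ge1}\frac{|f(x+t\xi)-f(x)|}t,\qquad \lambda_\beta(x)=\inf\big\{z>0:\mathbb E_\xi\Theta(B(x,\xi)/z)\le\beta\big\}.$$
Telescoping and the dominated ergodic theorem, applied to translation by $\xi$, give
$$\mathbb EB^p\le\Big(\frac p{p-1}\Big)^p\,\mathbb E|f(x+\xi)-f(x)|^p. \tag{12}$$
We have $|S_tf|\le tB$, and $\Theta$ is continuous and increasing. Hence $\lambda=t\lambda_\beta$ satisfies (5) for every $t$. If $\lambda_\beta(x)=0$, then $B(x,\cdot)=0$ and (5) is trivial at $x$.

For $z>0$, the inequality $\lambda_\beta(x)>z$ holds exactly when $\beta<\mathbb E_\xi\Theta(B/z)$. Therefore
$$\int_0^\infty\lambda_\beta(x)^p\,d\beta=\int_0^\infty pz^{p-1}\,\mathbb E_\xi\Theta(B/z)\,dz=p\,\theta_p\,\mathbb E_\xi B^p. \tag{13}$$

**Step 2: integration over the neurons.** By (1) and (4),
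$$\mathcal E(t,\beta)=\frac2K\int_0^\infty\!\!\int_{\mathbb T}J_{t,\beta}\big(\sigma(af-b)\big)\,db\,\frac{da}{a^{1+p}}.$$
By (4) and Lemma 3.1, the derivative of $J_{t,\beta}(\sigma(af-b))$ in $\beta$ lies between $0$ and $20\,\mathbb E_x\Theta(at\lambda_\beta)$. Also,
$$\int_0^\infty\Theta(at\lambda_\beta)\frac{da}{a^{1+p}}=\theta_p\,t^p\lambda_\beta^p.$$
Tonelli's theorem now gives the asserted inequality, with
$$\varrho(\beta)=\frac{40\,\theta_p}K\,\mathbb E_x\lambda_\beta(x)^p.$$
The bound on $\int\varrho$ follows from (12) and (13). $\square$

### C.6 Theorem 3.3

By Appendix A and the identity $\kappa_\infty=\sup_L\kappa_L$, it suffices to treat finite $d$. Put $L=\log d$.

**Upper Bound.** Given a finite subset of $\ell_p^d$, let $U$ be the set of values $\log\|x-y\|_p^p$ over its pairs of distinct points. Take $H$ from Proposition 2.5, and put $\nu=\sum_j\alpha_j\nu_{s_j}$. When $\|x-y\|_p^p=e^u$, Proposition 2.3 gives
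$$\|\Phi_\nu(x)-\Phi_\nu(y)\|_p^p\asymp e^uH(u),\qquad\text{while}\qquad\omega(\|x-y\|_p)^p=e^uh(u).$$
So $\Phi_\nu$ has distortion $\lesssim\kappa_L(h)^{1/p}$ on this subset.

**Lower Bound.** Fix $u<v<w\le u+L$ and $D>c_p(\ell_p^d,\omega)$. Take $n=\lfloor d/2\rfloor\ge d/3$, $m=2d$ and $\delta=e^{u/p}$. Let $f$ satisfy (6) with $q=p$. We claim that, for integers $1\le t\le d$,
$$\mathcal E(t,1/k)\lesssim D^pe^ut^p\,h\big(u+\log(t^pk)\big)\qquad(k\ge1), \tag{14}$$
$$\mathcal E(t,1/k)\gtrsim e^ut^p\,h\big(u+\log(t^pk)\big)\qquad(1\le k\le d). \tag{15}$$

Write $W=W_{1/k}$, $\phi(\rho)=\omega(\rho^{1/p})^p$ and $\rho_0=e^ut^pk$. Then $\phi(\rho_0)/k=e^ut^ph(\log\rho_0)$. By (3),
$$\min(1,z)\,\phi(\rho_0)\le\phi(z\rho_0)\le(1+z)\,\phi(\rho_0)\qquad(z\ge0).$$
The vector $W$ has integer coordinates, so $\mathbb E\|W\|_p^p\le\mathbb E\|W\|_2^2=2k$. Together with (6), this proves (14).

For (15), let $N_1$ be the number of coordinates in which the walk jumps exactly once. Since $t\le m/2$, we have $|tW|_p^p\ge t^pN_1$. The running time $s$ lies in $[k/2,k]$ with probability $e^{-1/2}-e^{-1}$. Given such an $s$, the variable $N_1$ is binomial with mean $2se^{-2s/n}\ge e^{-6}k$. Since $k\ge1$, the Paley–Zygmund inequality shows that $N_1\ge e^{-6}k/2$ with probability bounded below by an absolute constant. This proves (15).

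Now, for $z\in[0,v-u]$, choose
$$t=\lfloor e^{z/p}\rfloor,\qquad \beta=e^{z+u-v},\qquad \beta'=e^{z+u-w}.$$
Then $1\le t\le d$, $1\le1/\beta\le d$ and $|\log t^p-z|\le p\log2$. Apply Theorem 3.2, using (15) at $\beta$ and (14) at $\beta'$. Since $\log h$ is $1$-Lipschitz, we get
$$h(v)\lesssim D^ph(w)+e^{-u}\int_{e^{z+u-w}}^{e^{z+u-v}}\varrho .$$

Integrate this over $z\in[0,v-u]$. Each point of $(0,\infty)$ lies in the range of the inner integral for a set of $z$ of measure at most $w-v$. Also $\int_0^\infty\varrho\lesssim D^pe^uh(u)$, by Theorem 3.2 and (6). Hence
$$(v-u)h(v)\lesssim D^p\big[(v-u)h(w)+(w-v)h(u)\big]. \tag{16}$$
Adding the inequality $(w-v)h(v)\le(w-v)h(u)$ gives (2) with $\kappa\lesssim D^p$. $\square$

### C.7 Corollary 3.4

**Part 1.** We may assume that $L=\log d\ge e$, since all the quantities are comparable to $1$ for smaller $d$.

Take any profile and any triple in (2). Put $z=w-v$ and $\theta=z/(w-u)\ge z/L$. By (3),
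$$\frac{\theta h(u)+(1-\theta)h(w)}{h(v)}\ge\theta+(1-\theta)e^{-z}\ge\max\Big(\frac zL,e^{-z}\Big)\ge\frac{\log L}{2L}.$$
For the last step, distinguish whether $z\ge\frac12\log L$. Thus $\kappa_L(h)\le2L/\log L$.

The truncation at level $1$ has profile $h(u)=\min(1,e^{-u})$. The triple $(-L/2,0,\log L)$ gives $\kappa_L(h)\ge L/(1+2\log L)$. Now apply Theorem 3.3.

**Part 2.** Put $v=p\log M>1$ and $s=v+\log v$. The profile is $h(u)=\min(1,e^{v-u})$.

The proof of (16) for the triple $(0,v,s)$, with $d\ge e^s$, uses only the torus of Appendix A with $\delta=1$. That set is $1$-separated. For it, (16) reads $v\lesssim D^p(1+\log v)$, which is the lower bound.

Conversely, place a finite $1$-separated set isometrically in some $\ell_p^d$ with $\log d\ge s$, and use the map $\Phi_{\nu_s}$. Only values $u\ge0$ occur. On $[0,v]$, the ratio $\psi(u-s)/h(u)$ decreases from $1+s$ to $1+\log v$. On $[v,\infty)$, it is nondecreasing with limit $v$. By Proposition 2.3, the $p$-th power of the distortion is $\lesssim v/(1+\log v)$. $\square$

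### C.8 Theorem 3.5

Let $D>c_p(L_q,\omega)$. Fix $r>0$ and an integer $k\ge1$. For a large integer $t$, take $n=t^2$, $m=2t$ and $\delta=r/t$, and let $f$ satisfy (6). For $F:X\to\ell_p^N$, write $[F]=(\mathbb E_x\|F(x)\|_p^p)^{1/p}$. This norm is translation invariant. The increments $F_i=\partial_{t\mathbf e_i}f$ satisfy
$$\omega(r)\le[F_i]\le9D\,\omega(r).$$

**Step 1: mixed differences are small.** The inequality $1-\cos ty\le\min(2,t^2(1-\cos y))$ shows that the Fourier symbols satisfy
$$\Delta_t\le\min(4,t^2\Delta_1)\le\frac{5\Delta_1}{t^{-2}+\Delta_1}.$$
Put $W=W_{t^{-2}}$. By Appendix B, applied with step length $1$, every Hilbert-valued function $G$ on $X$ satisfies
$$\frac1n\sum_j\|\partial_{t\mathbf e_j}G\|^2\le\frac52\,\mathbb E_W\|\partial_WG\|^2. \tag{17}$$

The Mazur map $\mathcal M(y)=|y|^{p/2}\operatorname{sign}y$ satisfies
$$|y-y'|^p\lesssim|\mathcal M(y)-\mathcal M(y')|^2\lesssim(|y|+|y'|)^{p-2}|y-y'|^2.$$
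Apply (17) to $G=\mathcal M(F_i)$, taken coordinatewise. Hölder's inequality and the bound $[\partial_WF_i]\le2[\partial_Wf]$ give
$$\frac1n\sum_j[\partial_{t\mathbf e_j}F_i]^p\lesssim[F_i]^{p-2}\,\mathbb E_W[\partial_WF_i]^2\lesssim D^p\omega(r)^{p-2}\,\mathbb E\,\omega(\delta\|W\|_q)^2.$$

The number of jumps in each coordinate of $W$ is geometric with mean $2$. So $\mathbb E\|W\|_q^q\lesssim n=t^2$. Since $\omega(z\rho)\le(1+z)\omega(\rho)$, it follows that
$$\mathbb E\,\omega(\delta\|W\|_q)^2\lesssim\omega\big(rt^{2/q-1}\big)^2.$$
This tends to $0$ as $t\to\infty$, because $q>2$. Averaging over $k$-tuples of distinct indices, we find distinct $i_1,\dots,i_k$ such that
$$\eta_t:=\sum_{l<j}\big[\partial_{t\mathbf e_{i_l}}\partial_{t\mathbf e_{i_j}}f\big]\longrightarrow0\qquad(t\to\infty).$$

**Step 2: the increments add.** We have $\partial_{w+w'}f-\partial_wf-\partial_{w'}f=\partial_w\partial_{w'}f$ and $[\partial_{w+w'}F]\le[\partial_wF]+[\partial_{w'}F]$. For $I\subset\{1,\dots,k\}$, put $w_I=t\sum_{j\in I}\mathbf e_{i_j}$. Telescoping gives
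$$\Big[\sum_{j\in I}F_{i_j}\Big]\le[\partial_{w_I}f]+\eta_t\le9D\,\omega(k^{1/q}r)+\eta_t.$$
Every signed sum of the $F_{i_j}$ is a difference of two such sums. For independent uniform signs $\varepsilon_j$, real numbers $y_j$ and $p\ge2$,
$$\mathbb E\Big|\sum_j\varepsilon_jy_j\Big|^p\ge\Big(\sum_jy_j^2\Big)^{p/2}\ge\sum_j|y_j|^p.$$
Applying this at each point of $X$ and in each coordinate, we get
$$k^{1/p}\omega(r)\le18D\,\omega(k^{1/q}r)+2\eta_t.$$

Let $t\to\infty$, and take $k=\lfloor(R/r)^q\rfloor\ge\frac12(R/r)^q$. This proves the first assertion. For $q=p$, it gives $\sup h/\inf h\lesssim c_p(L_p,\omega)^p$. A multiple of the identity map gives the reverse inequality. $\square$
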